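# An Area Law and Sharp Complexity for the Exact Two-Level Subspace Method on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-level subspace method of Chen, Wen and Yuan minimizes the objective over a coarse space augmented by the gradient and by the current iterate. We determine what the last direction contributes when the subspace problems are solved exactly and the objective is convex, with $L$-Lipschitz gradient and bounded level sets. The error after $N$ steps is $O(LRw/N)$. Here $R$ is the distance from the solution to the coarse space, and $w$ is the width of the initial level set around the span of the solution and the coarse space. An area thus replaces the squared length in the known bound. Under quadratic growth, relative accuracy $\epsilon$ is reached in $O(\sqrt{\kappa\kappa_*}+\kappa_*\log(1/\epsilon))$ steps, where $\kappa$ is the two-level condition number and $\kappa_*\le\kappa$ is its value when the unknown solution is added to the coarse space. Explicit quadratics attain both bounds up to absolute constants whenever $\kappa\ge5\kappa_*\ge50$. Both bounds fail if the iterate is replaced, as a search direction, by any fixed number of recent steps and gradients.

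*Mathematics subject classification:* 65K05, 90C25, 65N55.

*Key words:* Convex optimization, Subspace technique, Two-level method, Worst-case complexity, Nearly singular problems.

## 1. Introduction

Discretizing a variational problem on a fine grid leads to

$$\min_{u\in\mathcal V_h}F(u).\tag{1.1}$$

Given a coarse space $\mathcal V_H\subset\mathcal V_h$, Chen, Wen and Yuan [1] proposed the correction step

$$u_{k+1}\in\arg\min\{F(u):u\in\mathcal V_H+\operatorname{span}\{u_k,\nabla F(u_k)\}\}.\tag{1.2}$$

The search space in (1.2) is linear rather than affine, so the step may rescale the iterate. In [1] the direction $u_k$ serves to make the method monotone, and the convergence analysis makes no use of its free coefficient. We ask whether this one extra unknown changes the complexity of the method, and by how much.

Subspace methods usually supplement the gradient with recent steps, as in Miele and Cantrell [2] and Yuan and Stoer [3]. Rescaling appears in the greedy algorithms of Temlyakov [4] and of Gao and Petrova [5]. Their argument gives (1.2) the rate $O(LR^2/N)$, where $L$ is the Lipschitz constant of the gradient and $R$ is the distance from the solution to $\mathcal V_H$. The SESOP method [6], which builds on work of Nemirovski, uses the displacement from the starting point together with a weighted sum of all past gradients. It is combined with multigrid in [7], and its strongly convex behaviour is studied in [8].

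For strongly convex problems, the analysis in [1] and subspace correction theory [9] give bounds of the form $O(\kappa\log(1/\epsilon))$ with a suitable condition number $\kappa$. This order is exact for steepest descent [10]. The bounds deteriorate when the coarse space misses a direction of small curvature. The robust estimates for nearly singular problems in [11, 12] assume that such directions are represented in the correction subspaces.

Narrow valleys have also been treated without a coarse space. The ravine method of Gelfand and Tsetlin [13] extrapolates through two points of the valley. Alternating short and long gradient steps is efficient near minimizers with fourth-order growth [14] and for sums of non-interacting functions [15]. On quadratics, the conjugate gradient method is little affected by isolated small eigenvalues [16]. The iteration (1.2), however, has neither memory nor a stepsize schedule.

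We show that, for smooth convex $F$ with bounded level sets and exact subspace minimization, (1.2) satisfies an *area law*. Its error is $O(LRw/N)$, where $w$ is the width of the initial level set around $\mathcal V_H+\operatorname{span}\{u^*\}$ and $u^*$ is a minimizer. Under quadratic growth this yields the complexity

$$O\big(\sqrt{\kappa\kappa_*}+\kappa_*\log(1/\epsilon)\big).\tag{1.3}$$

After a transient, the method therefore converges as if $u^*$ had been added to the coarse space. For bounded $\kappa_*$, (1.3) is the sum $\sqrt\kappa+\log(1/\epsilon)$, while the standard accelerated bound [17] is the product of these terms. We prove matching lower bounds for $\kappa\ge5\kappa_*\ge50$, and show that minimization over a fixed number of recent steps and gradients satisfies neither estimate. We also obtain a count logarithmic in $\kappa$ for nearly singular problems whose limiting kernel is a line outside $\mathcal V_H$, provided the load is fixed and not orthogonal to that line. All counts refer to subspace minimizations.

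Section 2 fixes the notation and the algorithm. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists some remaining questions.

## 2. The Two-level Subspace Iteration

### 2.1. Setting and notations

Let $\mathcal V_h$ be a finite-dimensional inner product space. Gradients are taken in its inner product, as in [1]. The subspace $\mathcal V_H$ has codimension at least two and may be $\{0\}$. Let $Q$ be the orthogonal projector onto $\mathcal V_H^\perp$, and put

$$\mathcal V_H(u)=\mathcal V_H+\operatorname{span}\{u\}.$$

For all $u,v$ we have

$$\|Qu\|\operatorname{dist}(v,\mathcal V_H(u))=\|Qv\|\operatorname{dist}(u,\mathcal V_H(v)),\tag{2.1}$$

since both sides equal the area of the parallelogram spanned by $Qu$ and $Qv$.

Fix a minimizer $u^*$ and write

$$F^*=F(u^*),\quad R=\|Qu^*\|,\quad g_k=\nabla F(u_k),\quad \delta_k=F(u_k)-F^*,\quad r_k=\|Qu_k\|.$$

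The *width* at level $\delta$ is

$$w(\delta)=\max\{\operatorname{dist}(u,\mathcal V_H(u^*)):F(u)\le F^*+\delta\}.$$

By (2.1), $Rw(\delta)$ is the largest area spanned by $Qu^*$ and $Qu$ as $u$ ranges over the level set.

### 2.2. The algorithm

> **Algorithm 2.1.** Exact two-level subspace method
>
> Choose $u_0$ that minimizes $F$ on $\mathcal V_H(u_0)$.
>
> For $k=0,1,\dots$, compute $u_{k+1}$ by (1.2).

The condition on $u_0$ holds for a *coarse solution*, that is, a minimizer of $F$ on $\mathcal V_H$. It also holds for every output of (1.2), so an arbitrary starting point costs one extra step. We assume $\delta_0>0$.

## 3. Convergence Analysis

### 3.1. Assumptions and condition numbers

The first two assumptions are in force throughout this section. The third is used only where stated.

**A.1** (smoothness) $\nabla F$ is Lipschitz continuous with constant $L$.

**A.2** (convexity) $F$ is convex and has bounded level sets.

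**A.3** (quadratic growth) There are $m,m_*>0$ such that, whenever $F(u)\le F(u_0)$,

$$F(u)-F^*\ge\frac m2\operatorname{dist}(u-u^*,\mathcal V_H)^2,\qquad F(u)-F^*\ge\frac{m_*}2\operatorname{dist}(u-u^*,\mathcal V_H(u^*))^2.$$

The first inequality implies the second with $m_*=m$, and it holds if $F$ is strongly convex. We take the largest possible constants and set

$$\kappa=L/m,\qquad\kappa_*=L/m_*\le\kappa.$$

We call a sequence *admissible* if, for every $k$,

$$g_k\perp\mathcal V_H(u_k),\qquad F(u_{k+1})\le F(u_k)-\frac{\|g_k\|^2}{2L}.\tag{3.1}$$

Algorithm 2.1 generates an admissible sequence. Indeed, $g_{k+1}$ is orthogonal to the search space in (1.2), which contains $\mathcal V_H$, $u_{k+1}$ and $u_k-g_k/L$.

Our upper bounds use only (3.1). Direct steps that decrease $F$ by at least $c\|\nabla F\|^2$ may therefore be inserted between the corrections, as in [1]. The outputs of the exact corrections remain admissible once $L$ is increased to $\max\{L,1/(2c)\}$.

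### 3.2. Some estimates for admissible sequences

The first lemma is the orthogonality argument of [4, 5], written with a coarse space.

**Lemma 3.1.** *For an admissible sequence and any $v\in\mathcal V_h$,*

$$F(u_k)-F(v)\le\|g_k\|\operatorname{dist}(v,\mathcal V_H(u_k)).\tag{3.2}$$

*In particular,*

$$\delta_k\le R\|g_k\|,\qquad r_k\delta_k\le R\|g_k\|\operatorname{dist}(u_k,\mathcal V_H(u^*)).\tag{3.3}$$

*Proof.* For every $z\in\mathcal V_H(u_k)$, convexity and (3.1) give

$$F(u_k)-F(v)\le\langle g_k,u_k-v\rangle=\langle g_k,z-v\rangle.$$

This proves (3.2). For (3.3), take $v=u^*$ and use (2.1). □

In particular $R>0$. The first inequality in (3.3) leads to the known rate $O(LR^2/N)$. The second says that the gradient must be large when the iterate is far out along a narrow level set. It gives nothing new for small $r_k$, so we also compare iterates of similar size with one another.

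**Lemma 3.2.** *Let $\{u_k\}$ be admissible and $\epsilon,r,w>0$. Let $I$ be a finite set of indices such that every $k\in I$ satisfies*

$$\delta_k\ge\epsilon,\qquad\operatorname{dist}(u_k,\mathcal V_H(u^*))\le w,\qquad r\le\max\{r_k,w\}\le2r.$$

*Put $G=\epsilon r/(Rw)$. Then $\|g_k\|\ge G$ for $k\in I$, and $|I|\le1+12Lw/G$.*

*Proof.* By (3.3), $\max\{r_k,w\}\,\delta_k\le Rw\|g_k\|$, which gives $\|g_k\|\ge G$.

We claim that

$$\operatorname{dist}(u_l,\mathcal V_H(u_k))\le3w,\qquad k,l\in I.\tag{3.4}$$

This is clear if $r_l\le2w$. Otherwise $r_l\le2\max\{r_k,w\}$ forces $r_l\le2r_k$. The sine of the angle between two lines is a metric, being the norm of the difference of their orthogonal projectors. Comparing the lines through $Qu_k$ and $Qu_l$ with the line through $Qu^*$ gives

$$\operatorname{dist}(u_l,\mathcal V_H(u_k))=r_l\sin\angle(Qu_k,Qu_l)\le r_l\Big(\frac w{r_k}+\frac w{r_l}\Big)\le3w.$$

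Now list $I$ as $k_1<\dots<k_n$ and put $d_j=F(u_{k_j})-F(u_{k_n})\ge0$. By (3.2) and (3.4), $\|g_{k_j}\|\ge d_j/(3w)$. The function values are nonincreasing, so (3.1) yields

$$d_j-d_{j+1}\ge\frac1{2L}\max\Big\{G,\frac{d_j}{3w}\Big\}^2,\qquad j<n.$$

Consequently

$$\frac{n-1}{2L}\le\sum_{j<n}\int_{d_{j+1}}^{d_j}\frac{dt}{\max\{G,t/(3w)\}^2}\le\int_0^\infty\frac{dt}{\max\{G,t/(3w)\}^2}=\frac{6w}G.\qquad\square$$

### 3.3. The area law and complexity

Summing Lemma 3.2 over all scales gives the main estimate.

**Theorem 3.1.** *Under A.1–2, every admissible sequence satisfies*

$$\delta_N\le\frac{26\,L\,R\,w(\delta_0)}{N+1},\qquad N\ge0.$$

*Proof.* Let $w=w(\delta_0)$ and assume $\epsilon=\delta_N>0$. By A.1, the initial level set contains the ball of radius $\sqrt{2\delta_0/L}$ around $u^*$. Since $\mathcal V_H(u^*)$ is a proper subspace, $w\ge\sqrt{2\delta_0/L}$. Hence

$$\|g_k\|\le\sqrt{2L\delta_k}\le Lw.\tag{3.5}$$

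Partition $\{0,\dots,N\}$ into the sets

$$I_i=\{k\le N:2^iw\le\max\{r_k,w\}<2^{i+1}w\},\qquad i\ge0.$$

Lemma 3.2 applies to $I_i$ with $r=2^iw$ and $G=G_i=2^i\epsilon/R$. If $I_i$ is nonempty, then $G_i\le Lw$ by (3.5), and so $|I_i|\le13Lw/G_i$. Therefore

$$N+1\le\sum_{i\ge0}\frac{13LRw}{2^i\epsilon}=\frac{26LRw}\epsilon.\qquad\square$$

Under quadratic growth, the area law bounds the length of a transient, after which $\kappa$ plays no role.

**Theorem 3.2.** *Suppose A.1–3 hold and $\{u_k\}$ is admissible. The first index $k_0$ with $\delta_{k_0}\le mR^2/8$ satisfies $k_0\le416\sqrt{\kappa\kappa_*}$, and*

$$\delta_{k+1}\le\Big(1-\frac1{16\kappa_*}\Big)\delta_k,\qquad k\ge k_0.\tag{3.6}$$

*Hence, for $0<\epsilon<1$, we have $\delta_k\le\epsilon\delta_0$ whenever*

$$k\ge416\sqrt{\kappa\kappa_*}+16\kappa_*\ln(1/\epsilon).$$

*Proof.* Put $\tau=mR^2/8$ and $J_j=\{k:4^j\tau<\delta_k\le4^{j+1}\tau\}$ for $j\ge0$. Each nonempty $J_j$ consists of consecutive indices. Apply Theorem 3.1 to the sequence starting at the first of them. Since $w(\delta)\le\sqrt{2\delta/m_*}$ for $\delta\le\delta_0$, we obtain

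$$|J_j|\le\frac{26LR\sqrt{2\cdot4^{j+1}\tau/m_*}}{4^j\tau}=208\cdot2^{-j}\sqrt{\kappa\kappa_*}.$$

Summation over $j$ bounds $k_0$.

For $k\ge k_0$, A.3 gives $\|Q(u_k-u^*)\|\le R/2$, so $r_k\ge R/2$. By (3.3) and A.3,

$$\delta_k/2\le\|g_k\|\sqrt{2\delta_k/m_*}.$$

Thus $\|g_k\|^2\ge m_*\delta_k/8$, and (3.1) gives (3.6). The last assertion follows from (3.6) and $\delta_{k_0}\le\delta_0$. □

### 3.4. Problems with one soft direction

The level sets are narrow if the coarse space misses at most one direction of small curvature. This direction may vary from point to point.

**A.4** (one soft direction) $F\in C^2$, and there is $m_2>0$ such that, for each $u$,

$$\langle\nabla^2F(u)v,v\rangle\ge m_2\|Qv\|^2$$

for all $v$ in some subspace of codimension one, which may depend on $u$.

Every such subspace meets $\mathcal V_H^\perp$ nontrivially, so $\kappa_2:=L/m_2\ge1$. The next lemma rests on the maximum principle for subaffine functions; see [18].

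**Lemma 3.3.** *Suppose A.4 holds. Let $T$ be a triangle with $\max_TF-\min_TF\le E$, and let $QT$ have area $S$ and perimeter $P$. Then $2S\le P\sqrt{2E/m_2}$.*

*Proof.* Assume $S>0$. The inradius of $QT$ is $\varrho=2S/P$. Let $c\in T$ be the point that $Q$ maps to the incenter. For $0<m'<m_2$, consider

$$F(u)-\tfrac12m'\|Q(u-c)\|^2,\qquad u\in T.$$

Every subspace of codimension one contains a nonzero $v$ parallel to $T$, and $Qv\ne0$ because $S>0$. By A.4, the function above has at each point a positive second derivative in some direction parallel to $T$. Its maximum is therefore attained at a point $u$ on an edge. Comparison with its value at $c$ gives $E\ge F(u)-F(c)\ge m'\varrho^2/2$. Let $m'\uparrow m_2$. □

This yields two estimates that do not involve $\kappa_*$.

**Theorem 3.3.** *Suppose A.1–2 and A.4 hold. Let $\{u_k\}$ be admissible, with $u_0$ a coarse solution, and put $\beta=\|g_0\|$. Then*

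$$\delta_N\le\frac{800\,\kappa_2\,\beta R}{N+1}\log_2\Big(2+\frac{m_2R}{8\beta}\Big).\tag{3.7}$$

*If A.3 holds as well, then*

$$\delta_N\le\frac{208\sqrt{\kappa\kappa_2}}{N+1}\,\delta_0.\tag{3.8}$$

*Proof.* For (3.8), let $u$ attain $w(\delta_0)$ and apply Lemma 3.3 to the triangle with vertices $u_0,u^*,u$. Here $E=\delta_0$ and $2S=Rw(\delta_0)$, and A.3 gives $P\le4\sqrt{2\delta_0/m}$. Thus $Rw(\delta_0)\le8\delta_0/\sqrt{mm_2}$, and Theorem 3.1 gives (3.8).

For (3.7), put $\ell=32\beta/m_2$. If $r_k>0$, let $\theta_k=\angle(Qu_k,Qu^*)$ and $t=\min\{r_k,R\}$. On the triangle with vertices

$$u_0,\qquad u_0+\frac t{r_k}(u_k-u_0),\qquad u_0+\frac tR(u^*-u_0),$$

convexity and (3.2) give $F(u_0)-\beta t\le F\le F(u_0)$. Its projection has $2S=t^2\sin\theta_k$ and $P\le4t$. By Lemma 3.3,

$$\sin^2\theta_k\le\ell/\min\{r_k,R\}.\tag{3.9}$$

Assume $\epsilon=\delta_N>0$ and put $X=L\ell R/\epsilon$. Since $\epsilon\le\beta R$, we have $X\ge32$. We cover the indices $k\le N$ by three kinds of classes.

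1. The class $r_k<\ell$ has at most $1+12X$ elements, by Lemma 3.2 with $w=r=\ell$.

2. In the class $r_k\ge R$, (3.2) and (3.9) give $\delta_k\le\|g_k\|\sqrt{\ell R}$. For $k<N$, (3.1) then gives $1/\delta_{k+1}-1/\delta_k\ge1/(2L\ell R)$. This class has at most $1+2X$ elements.

3. For each $r=2^i\ell<R$ with $i\ge0$, consider the class $r\le r_k<\min\{2r,R\}$. By (3.9), Lemma 3.2 applies with $w=\sqrt{2\ell r}\le2r$. This class has at most $1+24X\le25X$ elements.

The first two classes together have at most $25X$ elements. There are $\lceil\log_2(R/\ell)\rceil$ classes of the third kind if $R>\ell$, and none otherwise. Hence $N+1\le25X\log_2(2+4R/\ell)$, which is (3.7). □

We apply these results to a nearly singular family. Fix the two spaces, a unit vector $e\notin\mathcal V_H$, and a load $b$ with $\langle b,e\rangle\ne0$. Let $F_0,F_1\in C^2$ have bounded Hessians. Suppose that $F_1$ is strongly convex, and that $F_0$ is invariant under translations along $e$ and strongly convex on $e^\perp$. Set

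$$F(u)=F_0(u)+\lambda F_1(u)-\langle b,u\rangle.\tag{3.10}$$

**Corollary 3.1.** *There are $c,C,\lambda_0>0$, depending only on the data fixed above, with the following property. For $0<\lambda\le\lambda_0$ and $0<\epsilon<1$, problem (3.10) has $\kappa\ge c/\lambda$, while Algorithm 2.1 started at the coarse solution satisfies $\delta_k\le\epsilon\delta_0$ for all $k\ge C\ln\frac1{\lambda\epsilon}$.*

*Proof.* Below, $\lambda$ is small, and $L$ and the generic constants $c,C>0$ are independent of $\lambda$. Write $v^\perp=v-\langle v,e\rangle e$. Then

$$\langle\nabla^2F\,v,v\rangle\ge c\|v^\perp\|^2+c\lambda\|v\|^2,\qquad\langle\nabla^2F\,e,e\rangle\le C\lambda.\tag{3.11}$$

Since $Qe\ne0$, this gives $c\lambda\le m\le C\lambda$, and A.4 holds with $\kappa_2\le C$. Also, $F$ is strongly convex on $\mathcal V_H$ uniformly in $\lambda$, so $\|u_0\|\le C$ and $\beta\le C$.

By (3.11), $\|u^*\|\le C/\lambda$. Hence $\nabla F_0(u^*)=b-\lambda\nabla F_1(u^*)$ is bounded, and so is $(u^*)^\perp$. The component of the same equation along $e$ is $\lambda\langle\nabla F_1(u^*),e\rangle=\langle b,e\rangle$, which forces $\|u^*\|\ge c/\lambda$. It follows that $R\ge c/\lambda$ and $\operatorname{dist}(e,\operatorname{span}\{u^*\})\le C\lambda$. Therefore

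$$\operatorname{dist}(v,\mathcal V_H(u^*))\le\|v^\perp\|+C\lambda\|v\|$$

for all $v$, and (3.11) gives $\kappa_*\le C$.

Finally, $mR^2/2\le\delta_0\le\beta R$, so $m_2R/(8\beta)\le\kappa$. If $k_0\ge1$, then (3.7) with $N=k_0-1$ gives

$$k_0\le6400\,\kappa_2\frac\beta{mR}\log_2(2+\kappa)\le C\ln(1/\lambda).$$

The result follows from (3.6). □

The condition $\langle b,e\rangle\ne0$ aligns the solution with the kernel, so that the iterate supplies the missing coarse direction. The corollary complements [11, 12], which need no such alignment but require the kernel to be built into the subspaces.

## 4. Worst-case Examples

In this section $\mathcal V_H=\{0\}$. A coarse space of any dimension can be attached by adding $\frac12\|v\|^2$ in further variables $v$.

### 4.1. Sharpness of the upper bounds

A single family of quadratics attains the area law and both terms of (1.3).

**Theorem 4.1.** *Let $\kappa\ge5\kappa_*\ge50$ and $K=\sqrt{\kappa\kappa_*}$. There are a strongly convex quadratic on $\mathbb R^3$ with these condition numbers and a starting point for Algorithm 2.1 such that:*

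*(i) if $0<\epsilon\le1/6$ and $\delta_k\le\epsilon\delta_0$, then $k\ge\frac1{10}\big(K+\kappa_*\ln(1/\epsilon)\big)$;*

*(ii) $w(\delta_0)\le R\sqrt{\kappa_*/\kappa}$, and $\delta_N\ge\dfrac{LRw(\delta_0)}{66(N+1)}$ for $N=\lfloor K/5\rfloor$.*

*Proof.* Put $\lambda=1/\kappa$, define $\rho>0$ by $1+\rho^2=(\kappa-1)/(\kappa_*-1)$, and let

$$F(s,t,z)=\frac\lambda2(s-\rho)^2+\frac12(t-1)^2+\frac12z^2.$$

Then $L=1$, $m=\lambda$, $u^*=(\rho,1,0)$ and $R^2=1+\rho^2$. With $A=\nabla^2F$,

$$\frac1{m_*}=\max_{v\perp u^*,\ \|v\|=1}\langle A^{-1}v,v\rangle=\frac{\kappa+\rho^2}{1+\rho^2}=\kappa_*,$$

as required. From $\kappa/\kappa_*\le R^2\le10\kappa/(9\kappa_*)$ we get

$$\rho\ge2,\qquad\lambda R^2\le\frac{10}{9\kappa_*}\le\frac19,\qquad\lambda\rho\le\frac{\sqrt{10}}{3K}\le\frac1{20}.\tag{4.1}$$

*The iterates.* Starting from $a_0=0$ and $b_0=1$, define

$$c_k=a_k^2+b_k^2,\qquad\eta_k=\frac{\lambda(\rho-a_k)}{1+\lambda c_k},$$

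$$a_{k+1}=a_k+\eta_k(1+c_k),\qquad b_{k+1}=-\frac{1+a_ka_{k+1}}{b_k}.$$

Since $\rho-a_{k+1}=(\kappa-1)\eta_k$, induction gives $0\le a_k<a_{k+1}<\rho$, $b_k\ne0$ and $0<\eta_k\le\lambda\rho$. Set

$$u_k=(a_k+\eta_kc_k,\ 1+\eta_ka_k,\ \eta_kb_k).$$

Substitution shows that

$$g_k=\eta_k(-1,a_k,b_k),\qquad\delta_k=\frac{\lambda(\rho-a_k)^2}{2(1+\lambda c_k)},\tag{4.2}$$

and that $g_k\perp u_k$, $g_{k+1}\perp g_k$ and $g_{k+1}\perp u_k$. The nonzero orthogonal vectors $u_k,g_k$ thus span the plane $g_{k+1}^\perp$, which contains $u_{k+1}$. Hence $u_{k+1}$ is the unique minimizer in (1.2), and $\{u_k\}$ is the run of Algorithm 2.1.

*Persistence of the zigzag.* Write $a_k=\tan\phi_k$ with $0\le\phi_k<\pi/2$, and let $\zeta_k=|b_k|\cos\phi_k$. The recursion gives

$$a_{k+1}-a_k=\eta_k(1+a_k^2)(1+\zeta_k^2),\qquad\zeta_k\zeta_{k+1}=\cos(\phi_{k+1}-\phi_k).\tag{4.3}$$

We claim that $\zeta_k^2\le2$ for all $k$. We have $\zeta_0=1$. If the claim holds up to $k$, then for $j\le k$,

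$$0<\phi_{j+1}-\phi_j\le\frac{a_{j+1}-a_j}{1+a_j^2}\le3\lambda\rho\le\frac3{20}.\tag{4.4}$$

Using $|\ln\cos x|\le x^2$ on $[0,1]$, we obtain

$$|\ln\zeta_{k+1}|\le\sum_{j\le k}(\phi_{j+1}-\phi_j)^2\le\frac3{20}\cdot\frac\pi2<\frac{\ln2}2,$$

which completes the induction.

*The error.* For $k\le\lceil K/5\rceil$, (4.1) and (4.4) give $\phi_k\le\sqrt{10}/5+3/20<\pi/4$, so $a_k\le1\le\rho/2$. For every $k$, (4.3) and (4.1) give

$$\rho-a_{k+1}\ge(1-3\lambda R^2)(\rho-a_k)\ge e^{-5/\kappa_*}(\rho-a_k).$$

Moreover, $\lambda c_k\le3\lambda R^2\le1/3$ and $\delta_0\le\lambda\rho^2/2$. By (4.2),

$$\delta_k\ge\frac3{16}\,\delta_0\exp\Big(-\frac{10\max\{k-K/5,0\}}{\kappa_*}\Big).\tag{4.5}$$

If $\delta_k\le\epsilon\delta_0$ with $\epsilon\le1/6$, then $k\ge K/5+\frac{\kappa_*}{10}\ln\frac3{16\epsilon}$. Since $\kappa_*\ln(16/3)\le K$, part (i) follows.

For (ii), we have $w(\delta_0)^2\le2\kappa_*\delta_0\le R^2\kappa_*/\kappa$ and $\delta_0=\lambda\rho^2/(2+2\lambda)\ge\lambda R^2/3$. Together with (4.5), these give

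$$LRw(\delta_0)\le\sqrt6\,K\delta_0\le\sqrt6\cdot5(N+1)\cdot\frac{16}3\delta_N\le66(N+1)\delta_N.\qquad\square$$

In this example $g_0$ is parallel to $(-1,0,1)$, the classical worst case for steepest descent. If the coefficient of $u_k$ in (1.2) is fixed at one, the same start gives $\delta_k=\big(\frac{\kappa-1}{\kappa+1}\big)^{2k}\delta_0$. For fixed $\kappa_*$ and $\epsilon\le1/6$, freeing that coefficient reduces the number of steps from order $\kappa$ to order $\sqrt\kappa$.

### 4.2. Comparison with memory methods

Consider methods that minimize $F$ exactly over $u_k+S_k$, where the subspace $S_k$ satisfies

$$g_k\in S_k\subseteq\operatorname{span}\{g_k,\dots,g_{k-p},\ u_k-u_{k-1},\dots,u_{k-p+1}-u_{k-p}\}.\tag{4.6}$$

Terms with negative indices are omitted. This class contains the exact-search versions of the methods in [2, 3]. The next example is modelled on the maximum-of-coordinates function of lower complexity bounds [17].

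**Theorem 4.2.** *For every $p\ge1$ there is a constant $C_p$ with the following property. For all sufficiently large $N$, some $F$ on $\mathbb R^{p+2}$ satisfies A.1–3 with $u_0=0$ and*

$$\kappa\le C_pN,\qquad\kappa_*\le C_p,\qquad LRw(\delta_0)\le C_p\sqrt N\,\delta_0,$$

*while every method of the form (4.6) has $\delta_N>\delta_0/3$.*

*Proof.* Let $n=p+2$, index the coordinate vectors $e_j$ modulo $n$, and put $z_k=e_1+\dots+e_k$ with $z_0=0$. Let $\mathbf 1=(1,\dots,1)$, and write $u=y+(s/n)\mathbf 1$ with $y\perp\mathbf 1$. The vectors

$$y_k=z_k-(k/n)\mathbf 1,\qquad q_k=\mathbf 1/n-e_{k+1}$$

lie in $\mathbf 1^\perp$ and are $n$-periodic in $k$. For $j<i<j+n$,

$$\langle q_j,y_i-y_j\rangle=\frac{i-j}n-1<0.$$

For small $\sigma>0$, the $j$th term of

$$\max_{0\le j<n}\big\{\langle q_j,y-y_j\rangle+\sigma\|y-y_j\|^2\big\}$$

is therefore the only maximal one near $y_j$. This maximum equals $\sigma\|y\|^2$ plus a convex Lipschitz function. Convolving it on $\mathbf 1^\perp$ with a radial mollifier of small support gives a $2\sigma$-strongly convex function $\varphi$ with bounded Hessian and $\nabla\varphi(y_j)=q_j$. Both $\varphi$ and its minimizer $y^*$ depend only on $p$.

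Let $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise, and define

$$F(u)=\varphi(y)+\frac1n\psi(s-2N).$$

Then $L$ depends only on $p$, and $\nabla F(z_k)=-e_{k+1}$ for $k\le N$.

Suppose that $k<N$ and $u_j=z_j$ for $j\le k$. By (4.6), $S_k$ contains $e_{k+1}$ and is orthogonal to $e_{k+2}$. Thus $z_{k+1}$ minimizes $F$ on $z_k+S_k$. It is the only minimizer, since $\mathbf 1\notin S_k$ makes $F$ strictly convex there. By induction $u_N=z_N$. Hence $\delta_N\ge(N-\frac12)/n$, whereas $\delta_0=2N/n+O_p(1)$. So $\delta_N>\delta_0/3$ for large $N$.

For large $N$, the initial level set satisfies $|s-2N|\le3N$. On it,

$$F(u)-F^*\ge\sigma\|y-y^*\|^2+\frac{(s-2N)^2}{6nN}.$$

This gives $\kappa=O_p(N)$. It also gives $\kappa_*=O_p(1)$, because

$$u-\frac s{2N}u^*=(y-y^*)-\frac{s-2N}{2N}\,y^*.$$

Finally, $u_0=0$ and A.3 imply $LRw(\delta_0)\le2\sqrt{\kappa\kappa_*}\,\delta_0$. □

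On the same function, Algorithm 2.1 reduces the error by a factor of three within $O_p(\sqrt N)$ steps. Neither Theorem 3.1 nor Theorem 3.2 extends to the methods (4.6), even with constants depending on $p$.

## 5. Conclusion and Future Work

For smooth convex problems with exact corrections, the current iterate in the search space of [1] improves the order of the complexity when the level sets are narrow. The sublinear rate is governed by an area. Under quadratic growth the iteration count is $O(\sqrt{\kappa\kappa_*}+\kappa_*\log(1/\epsilon))$, and this order is exact for $\kappa\ge5\kappa_*\ge50$ and $\epsilon\le1/6$.

The proofs use exact orthogonality in (3.1), whereas the implementation in [1] stops the coarse solver after a few steps. It remains to find how accurate these solves must be to preserve the area law. We also leave open the best constant in Theorem 3.1, which lies between $1/66$ and $26$, and the extension to nonconvex energies.
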